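# Order-Reversed Priors Lie on Quasi-circles: A Short Proof via Topological Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal structure learning often imposes edges taken from prior knowledge, and some of these edges may point against the true causal order. Chen, Ban, Wang, Lyu and Chen showed that such errors force a "quasi-circle", a pair of directed paths with the same ends, into the learned graph. Their proof works through the ways in which the true edges can be oriented. This paper proves the same result, under the same assumptions, with one score comparison and no case analysis. Given a topological order of the learned graph, the quasi-circle is read off directly. The conclusion is also stronger: the quasi-circle always passes through the wrong prior itself.

## I. Introduction

Causal structure learning (CSL) seeks the directed acyclic graph (DAG) behind a set of observations. Edges supplied in advance can guide this search, but a wrong edge can also distort the graph around it. A recognizable trace of that distortion helps to find the error.

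The central theoretical result of Chen et al. [1], stated as their Lemmas 1 and 2, provides such a trace. A prior that reverses a true edge lies on a triangle, provided that one of its ends keeps a true parent. A prior that reverses a longer true path produces a quasi-circle containing either the prior or an edge of that path.

The original proof makes three separate score arguments: two for the reversed edge, and one to recover the adjacencies of the true path. It then excludes one orientation of the path and sorts the others into three types, one of which is reduced to the reversed-edge result. That reduction may produce a quasi-circle far from the prior.

This paper avoids the classification. Any three nodes of a DAG that are joined pairwise by otherwise disjoint directed paths form a quasi-circle, whatever the directions. The prior supplies two nodes and one path. For a reversed path, the third node is its *earliest interior node* in a topological order of the learned graph, and running minima supply the other two paths.

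Section II discusses earlier work, and Section III fixes the setting. Section IV contains the proof, which is complete in Subsections A–C. Section V notes consequences for error detection, and Section VI concludes.

## II. Motivation

### A. Learning with Unreliable Priors

Ejaz and Bareinboim [2], Wang et al. [3], and Shan and Zhou [4] design learners that tolerate imperfect prior knowledge. The result of [1] instead describes what an ordinary score-based learner must output once it accepts a wrong edge. We know of no proof of that result other than the original.

### B. Inclusion of Networks and Vertex Elimination

Kočka, Bouckaert and Studený [5, Sec. 5] give necessary conditions for one DAG model to contain another. Their conditions on three-node trails are the model-inclusion counterpart of Theorem 1 below. The forcing lemma below is a score-based form of a standard criterion for inclusion; see [5, Lemma 5.2] and van Oostrum, van Hintum and Ay [6, Theorem 1]. The latter authors also apply it to a reversed collider by means of a topological order.

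Shortcuts across later nodes are familiar from the fill-path lemma of Rose, Tarjan and Lueker [7], and chains of such shortcuts from elimination trees [8]. Squires, Amaniampong and Uhler [9] relate fill-in to causal orderings.

### C. What Is Added Here

The new step is to cut the true path at its earliest interior node. This removes the case analysis and places the prior on the quasi-circle. The works above are credited for ideas, and none of their results is needed in the proof.

## III. Preliminary

This section states the assumptions of [1] and the notation used below.

### A. Background

**Bayesian Network.** The data $D$ are drawn from a distribution $p$ that is Markov and faithful to the true DAG $G_0$.

**Causal Structure Learning.** A prior is a required edge, and $e=(Y,X)$ denotes $Y\to X$. A DAG $G_1$ is a *final result* for a score $S(\cdot,D)$ if it contains the priors and no single edge addition that preserves acyclicity raises its score. This is the property of the learner used in [1]. It holds when hill-climbing stops, and also at any global maximum subject to the priors. Other priors, right or wrong, may be imposed alongside $e$.

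### B. Terminology

A *trail* is a sequence of distinct nodes in which consecutive nodes are adjacent. A *path* is a trail whose edges all point the same way. An interior node of a trail is a *collider* if both of its trail edges point into it. The parents of $V$ in $G$ form the set $Pa^G(V)$.

Faithfulness means that d-connected nodes are dependent. In particular, two nodes outside a set $C$ are dependent given $C$ if they are joined by a trail of $G_0$ whose colliders are in $C$ and whose other nodes are not.

**Definition (Local Consistency [10]).** Let the DAG $G'$ arise from $G$ by adding $U\to V$. A locally consistent score satisfies $S(G',D)>S(G,D)$ when $U$ and $V$ are dependent given $Pa^G(V)$, and $S(G',D)<S(G,D)$ when they are independent given it.

As in [1], the sample is assumed large enough for these inequalities to hold. Throughout, $G_1$ is a final result for such a score, and $\prec$ is a fixed topological order of $G_1$. The words *earlier* and *later* refer to this order.

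### C. Classification of Priors

A prior $(Y,X)$ is *reversed direct* if $G_0$ contains $X\to Y$. It is *reversed indirect* if $G_0$ contains a path from $X$ to $Y$ with at least two edges. A wrong prior is *indirect* if it points from a node to a true descendant, and *irrelevant* if neither end is a true ancestor of the other.

## IV. Method

This section begins with an observation about DAGs and the one score comparison that is needed. The two parts of the main result then follow independently of each other.

### A. Quasi-circles and Forced Edges

**Definition (Quasi-circle [1]).** A quasi-circle is the union of two different paths that have the same first node, the same last node, and no other node in common.

**Observation (Three paths make a quasi-circle).** *If three nodes of a DAG are joined pairwise by paths that meet only at their common ends, these paths form a quasi-circle.*

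Indeed, call the nodes $A,B,C$ in topological order. The paths run from $A$ to $B$, from $B$ to $C$, and from $A$ to $C$. Concatenate the first two.

**Forcing Lemma.** *Let $U\prec V$ be the ends of a trail of $G_0$ whose interior nodes belong to $Pa^{G_1}(V)$ exactly when they are colliders. Then $G_1$ contains $U\to V$.*

**Proof.** Otherwise $U\notin Pa^{G_1}(V)$, and faithfulness makes $U$ and $V$ dependent given $Pa^{G_1}(V)$. Adding $U\to V$ respects $\prec$, so it creates no cycle. By local consistency it raises the score, which is impossible for a final result. ∎

### B. Reversed Direct Priors Lie on Triangles

**Theorem 1 (Lemma 1 of [1]).** *Let $e=(Y,X)$ be a reversed direct prior. Suppose that*

$$Z\in Pa^{G_0}(M)\cap Pa^{G_1}(M)\quad\text{for some } M\in\{X,Y\}.$$

*Then $X,Y,Z$ are pairwise adjacent in $G_1$ and form a quasi-circle.*

**Proof of Theorem 1.** Let $N$ be the other end of $e$. The two graphs agree on $Z\to M$ and disagree on the edge between $M$ and $N$. Hence $Z\ne N$, and $M$ is a collider of the trail $(Z,M,N)$ in exactly one of the two graphs.

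Write $\{Z,N\}=\{U,V\}$ with $U\prec V$. Since $M$ is adjacent to both in $G_1$,

$$M\in Pa^{G_1}(V)\iff M\prec V\iff M\text{ is not a collider in }G_1\iff M\text{ is a collider in }G_0.$$

The forcing lemma gives the third edge $U\to V$, and the observation applies. ∎

Each such node $Z$ therefore contributes its own triangle through $e$.

### C. Reversed Indirect Priors Lie on Quasi-circles

**Theorem 2 (Lemma 2 of [1], strengthened).** *Let $e=(Y,X)$ be a prior, and let $l_0$ be a path of $G_0$ from $X$ to $Y$ with at least two edges. Then $G_1$ has a quasi-circle that contains $e$ and uses only nodes of $l_0$.*

**Proof of Theorem 2.** Cut $l_0$ into two pieces at its earliest interior node $M$. The earliest node of each piece is then one of its ends. Walk along the piece from its other end $V_0$, and list the running minima

$$V_0\succ V_1\succ\dots\succ V_r .$$

The list finishes at the earliest end. The nodes passed between $V_i$ and $V_{i+1}$ are later than $V_i$, so none is in $Pa^{G_1}(V_i)$. None is a collider either, because $l_0$ is a path. The forcing lemma gives $V_{i+1}\to V_i$.

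Thus the ends of each piece are joined by a path of $G_1$ that uses only nodes of that piece. These two paths and $e$ join $X,Y,M$ pairwise and meet only at their common ends. By the observation, they form a quasi-circle. ∎

This completes the proof of the main result. Lemma 2 of [1] asks only for a quasi-circle containing $e$ *or* an edge of $l_0$, and Theorem 2 always gives the first alternative. The proof applies the standing faithfulness assumption to subpaths of $l_0$ of any length, where [1] applies it to trails of at most two edges.

For an illustration, name the nodes by their ranks in $\prec$ and let $l_0=(6,7,4,1,5,2,3)$, so that $e$ is $3\to6$ and $M=1$. The two lists are $6,4,1$ and $3,2,1$. The quasi-circle consists of $1\to4\to6$ and $1\to2\to3\to6$. The argument of [1] stops at a triangle on $\{6,7,4\}$ or $\{1,5,2\}$, and neither contains $e$.

As remarked in [1] for triangles, these structures survive edge deletion steps. Every edge $U\to V$ used above, apart from the required edge $e$, satisfies the hypothesis of the forcing lemma. (For $Z\to M$, take the one-edge trail.) Its ends are therefore dependent given $Pa^{G_1}(V)\setminus\{U\}$, and deleting it lowers the score.

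### D. Indirect and Irrelevant Priors

Two companion statements, Lemmas 3 and 4 of [1], say that a single irrelevant or indirect prior $e$ gives a result that is independence equivalent to $G_0\cup e$. They play no role in the quasi-circle result, and as stated they need an additional hypothesis.

To see this, take binary variables, a strictly positive faithful $p$, and the BIC score. Equivalent DAGs have equal BIC. Of two DAGs over which $p$ factorizes, BIC prefers the one with fewer parameters with probability tending to one (see [10]). In both examples below, $e$ is $X\to Y$.

- **Irrelevant prior.** Let $G_0$ consist of $A\to Y$ and an isolated node $X$. Then $p$ factorizes over $X\to Y\to A$. This DAG has $1+2+2=5$ parameters, while $G_0\cup e$ has $1+1+4=6$.
- **Indirect prior.** Let $G_0$ have edges $X\to A$, $A\to B$, $A\to Y$ and $B\to Y$. Then $p=p(x)\,p(a\mid x)\,p(y\mid a)\,p(b\mid a,y)$, so $p$ factorizes over the DAG obtained from $G_0\cup e$ by reversing $B\to Y$. This DAG has $1+2+4+4=11$ parameters, while $G_0\cup e$ has $1+2+2+8=13$.

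In each example, the best DAG containing $e$ is asymptotically not equivalent to $G_0\cup e$. The intended conclusion does hold when the learner finds a correct order.

**Proposition (With a correct order, only the prior is added).** *Let $e$ be the only prior. Suppose that $\prec$ is also a topological order of $G_0$, and that deleting an edge of $G_1$ other than $e$ never raises the score. Then $G_1=G_0\cup e$.*

**Proof.** The forcing lemma, applied to one-edge trails, gives $G_0\subseteq G_1$. Suppose that $U\to V$ lies in $G_1$ but not in $G_0\cup e$, and put $C=Pa^{G_1}(V)\setminus\{U\}$. Then $C$ contains $Pa^{G_0}(V)$, and all of $C\cup\{U\}$ precedes $V$. By the Markov property, $V$ is independent of its other predecessors given $Pa^{G_0}(V)$. Hence $V$ is independent of $U$ given $C$. Deleting $U\to V$ then raises the score, a contradiction. ∎

## V. Consequences for Prior Error Detection

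The detector of [1] suspects a prior when that prior lies on a quasi-circle, and in practice it tests only triangles. Theorem 2 shows that, under the assumptions of Section III, a test for quasi-circles of all lengths flags every reversed indirect prior. Two limits remain.

First, no fixed length suffices. Let $G_0$ be a single path with $k\ge2$ edges from $X$ to $Y$, and let $G_1$ be the reversed path together with $Y\to X$. A Markov chain read backwards is a Markov chain, so $p$ is Markov to $G_1$. Any edge $U\to V$ that can be added starts at a non-descendant of $V$, which is independent of $V$ given $Pa^{G_1}(V)$. Thus $G_1$ is a final result, and its only quasi-circle has $k+1$ nodes.

Second, the proof of Theorem 2 never uses the direction of $e$. Every indirect prior therefore lies on a quasi-circle as well, so being flagged does not show that a prior is reversed.

## VI. Conclusions

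The quasi-circle result of Chen et al. follows from one score comparison along a topological order of the learned graph. For a reversed edge, this comparison supplies the missing side of a triangle. For a reversed path, cutting at the earliest interior node and taking running minima supplies both missing sides. No orientations need to be enumerated, and the resulting quasi-circle contains the wrong prior.
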